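# MINIMIZED MOMENTS DO NOT CHARACTERIZE THE NORMAL LAW

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the moment problem for the numbers $m_k(X)=\min_t E|X-t|^k$. Within the class of finitely valued random variables they determine the law up to translation and reflection. In general they do not: there is a continuum of asymmetric laws having the same $m_k$ as the standard normal law for every real $k\ge1$.

&nbsp;

A random variable with the central moments of a normal variable is normal. Mycielski and Szeptycki (*Minimizing moments*, Real Anal. Exchange 29 (2003/04), 131–138, Remark 2) proposed a different notion of central moment, in which each order $k\ge 1$ has its own center:
$$m_k(X)=\min_t E|X-t|^k=E|X-\xi_k(X)|^k .$$
The minimizer $\xi_k(X)$ is unique for $k>1$ and is a median for $k=1$. Call $X$ and $Y$ *congruent* if $Y$ has the law of $a+X$ or $a-X$ for some constant $a$. Congruent variables have the same $m_k$. This note asks whether the converse holds, a question which does not seem to have been raised.

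The absolute moments about the mean depend only on $|X-EX|$. The center $\xi_k$ can move, so that $m_k$ can compare the two sides of a law. For finitely valued variables this is enough.

**Theorem 1.** *If $X$ and $Y$ both take finitely many values and $m_k(X)=m_k(Y)$ for an unbounded set of $k\ge1$, then $X$ and $Y$ are congruent.*

**Proof.** Let $k\to\infty$ along the given set. Write $a_k\approx b_k$ if $a_k=b_k(1+O(\theta^k))$ for some $\theta<1$. Since $m_k^{1/k}$ tends to half the range, we may assume that both variables have extreme values $\pm1$.

Put $p=P(X=1)$, $q=P(X=-1)$ and $\lambda=\frac12\log(p/q)$. The minimum of $p(1-t)^k+q(1+t)^k$ is attained at $t_k=\tanh\frac{\lambda}{k-1}$ and equals
$$2\sqrt{pq}\,(1-t_k^2)^{(k-1)/2}=2\sqrt{pq}\,\Big(1-\frac{\lambda^2}{2k}+O(k^{-2})\Big).$$
For $t=O(1/k)$ the second derivative of this function has order $k^2$, while the other values of $X$ contribute exponentially little to $E|X-t|^k$ and its first two derivatives. Thus $\xi_k(X)$ and $m_k(X)$ are exponentially close to $t_k$ and to the displayed minimum. Hence $X$ and $Y$ share $pq$ and $\lambda^2$, and after a reflection they share $p$ and $q$.

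Suppose that the difference $\nu$ of their laws is not zero. It then charges a nonzero point. The integral $\int|x-t|^kd\nu$ is $\le0$ at $t=\xi_k(X)$ and $\ge0$ at $t=\xi_k(Y)$. So for some $s_k$ between these points
$$\int|x-s_k|^kd\nu(x)=0.\tag{1}$$
If $\lambda\ne0$, let $a$ be the largest modulus of a point charged by $\nu$. By (1), $\big(\frac{a+t_k}{a-t_k}\big)^k$ converges exponentially fast. This is impossible, because its logarithm is $2\lambda/a+2\lambda/(ak)+O(k^{-2})$.

Let $\lambda=0$. If $X$ is asymmetric, let $\alpha$ be the largest positive number with $d=P(X=\alpha)-P(X=-\alpha)\ne0$. The derivative of $E|X-t|^k$ at $0$ is $\approx-kd\alpha^{k-1}$, and the second derivative is $\approx2pk(k-1)$ for $|t|\le\alpha^{k/2}$. Therefore
$$\xi_k(X)\approx\frac{d\alpha^{k-1}}{2p(k-1)},\qquad E|X|^k-m_k(X)\approx\frac{k}{k-1}\,\frac{d^2\alpha^{2k-2}}{4p}.$$
Both left sides vanish for symmetric $X$. Now $E|X|^k-E|Y|^k$ is either zero or $\approx Ca^k$. For nonzero constants, the relation $Ca^k\approx C_1\frac{k}{k-1}a_1^k$ is impossible. So either both variables are symmetric, and then their laws coincide, or they share $\alpha$ and $d^2$.

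In the latter case reflect $Y$ so that they share $d$. Then $s_k\approx\xi_k(X)$ in (1). Away from $0$, the even part of $\nu$ contributes $\approx Ca^k$ to (1) unless it vanishes, and the odd part contributes $\approx C_1\frac{k}{k-1}a_1^k$ unless it vanishes. An atom at $0$ contributes less than any exponential. These terms cannot cancel, so $\nu=0$. $\square$

From now on $Z$ is standard normal and
$$M(k)=E|Z|^k=2^{k/2}\,\Gamma\big(\tfrac{k+1}{2}\big)/\sqrt\pi ,$$
so that $m_k(Z)=M(k)$. Our main result is the following.

**Theorem 2.** *For every sufficiently small $b>0$ there is a random variable $Y_b$ with a positive density such that*
$$m_k(Y_b)=m_k(Z)\quad\text{for every real }k\ge1,$$
*while $\xi_k(Y_b)$ is strictly increasing in $k$ and $\xi_k(Y_b)/\sqrt k\to b$ as $k\to\infty$. In particular the $Y_b$ are asymmetric and pairwise noncongruent. Their laws tend to that of $Z$ in total variation as $b\to0$.*

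**Remark 1.** The center has to move in any such example. If $\xi_k(Y)=0$ for all $k>1$, then $EY_+^{k-1}=EY_-^{k-1}$ for all $k>1$. So $Y$ is symmetric, and $m_k(Y)=M(k)$ makes it normal. The $Y_b$ are *truly positively skewed* in the sense of Kovchegov (arXiv:2009.10305), who studied the monotonicity of $\xi_k$.

**Remark 2.** Liu and Pagès (arXiv:1801.06148) recover a law from its quantization error function, with the order fixed and the centers varying. Here the order varies and only the minimum is known. The closest analogue of Theorem 2 known to us concerns the numbers $E|X_1+\dots+X_n|$ for independent copies of $X$. Braverman, Mallows and Shepp (Teor. Veroyatnost. i Primenen. 40 (1995), 270–285) showed that they characterize the normal law among symmetric laws. Lara Benitez (arXiv:2612.20988) has given an asymmetric, purely atomic counterexample. These results are not used below.

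We shall write down a function whose moments are nearly right and correct it on the positive half-line. Each correction comes from a Mellin inversion formula with a moving center. The corrections are combined by Newton's method on shrinking complex domains, as in Kolmogorov's work on invariant tori.

First we fix notation. The number $c$ is large, and $b$ is small in terms of $c$. Constants denoted by $C$ or implied by $O,\lesssim,\asymp$ are independent of $b$ and $c$. A subscript $c$ allows dependence on $c$ alone. Powers and arguments are principal. We write $k=u+iy$, $l=u'+iy'$, $\langle y\rangle=\sqrt{1+y^2}$, and
$$L=\log\frac1b,\qquad \beta=\frac1{20L},\qquad S_K=\{k:\ u>K+\beta\langle y\rangle\}.$$
Let $\gamma_K$ be the boundary of the convex set $S_K$, oriented upward. Put
$$\tau(z)=b\sqrt{z+c},\qquad W(k)=\Big|\Big(\frac{k+c}{e}\Big)^{k/2}\Big|,\qquad \Phi_f(k,z)=\int|x-\tau(z)|^kf(x)\,dx,$$
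the last for real $k,z$. For $u\ge-3/4$ and $z-k=O(1)$ we have
$$|M(k)|\asymp_c W(k),\qquad |\tau(z)^k|\asymp(b\sqrt e)^uW(k),\tag{2}$$
the first by Stirling's formula.

**Lemma 1.** *Let $T(k)=E(|Z|^k\sqrt{Z^2+c})/M(k)$. For $u>-1$ we have $T=\sqrt{w_*+c}$, where $w_*$ is analytic, $w_*(k)-k=O(1)$ and $|w_*'-1|+|w_*''|=O(1/c)$.*

**Proof.** For real $k$, $T(k)=E\sqrt{V+c}$, where $V$ is chi-square with $n=k+1$ degrees of freedom. With $\ell(r)=\frac12\log(1+2r)$ this gives
$$T(k)-\sqrt{n+c}=\frac1{2\sqrt\pi}\int_0^\infty e^{-cr}\big(e^{-nr}-e^{-n\ell(r)}\big)r^{-3/2}dr,$$
which continues $T$ to $\operatorname{Re}n\ge-c/4$.

By symmetry let $\operatorname{Im}n\ge0$, and rotate the path to $\arg r=-\pi/4$. There $|r-\ell(r)|\le|r|^2$. Moreover, each point $v$ between $r$ and $\ell(r)$ satisfies $|v|\le|r|$ and $\operatorname{Re}v,\,-\operatorname{Im}v\gtrsim\min(|r|,1)$. The integrand is therefore
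$$\lesssim|n|\,|r|^{1/2}\exp\big(-(c|r|+|n|\min(|r|,1))/C\big),$$
and the integral is $O(|n+c|^{-1/2})$. So $T^2-c-k$ is bounded in this half-plane. Cauchy's inequalities finish the proof. $\square$

For real $b$ near $0$ define $r=r(b)$ near $1$ by $2r\log r=b$, and put $\mu(b)=1/(2r(r+b))$. Then
$$\mu(b)(r+b)^2=\tfrac12+\log r,\qquad \mu(b)=\tfrac12-b+O(b^2).\tag{3}$$
Our first approximation is
$$f_b(x)=\frac{e^{-\mu(b)x^2+\nu(b)q(x)}}{\sqrt{2\pi}},\qquad \nu(b)=\frac{\mu(-b)-\mu(b)}2,\qquad q(x)=x\sqrt{x^2+c}-x^2 .$$
It satisfies $f_b(-x)=f_{-b}(x)$, and $f_b(x)\asymp_c e^{-\mu(b)x^2}$ for $x\ge0$.

**Lemma 2.** *$\Phi_{f_b}$ extends analytically to $k\in S_{-3/4}$, $|z-w_*(k)|<1$, and there*
$$\frac{\Phi_{f_b}(k,z)}{M(k)}=1+b^2\Big(\frac k2\big(\sqrt{z+c}-T(k)\big)^2+R(k)\Big)+O_c(b^3),\qquad R(k)=O_c(L^C).$$

**Proof.** Let $\zeta=\sqrt{z+c}$. For real arguments $\Phi_{f_b}=a(b)+a(-b)$, where
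$$a(\epsilon)=\zeta^{k+1}\int_0^\infty\rho^kf_\epsilon(\zeta(\rho+\epsilon))\,d\rho .$$
In the stated domain $\operatorname{Re}\zeta^2=u+c+O(1)$ and $|\zeta|^2\lesssim L\operatorname{Re}\zeta^2$, so this formula gives the extension.

Fix $k,z$, let $-b\le\epsilon\le b$, and evaluate $r,\mu,\nu$ at $\epsilon$. By (3), the substitution $\rho=rv$ gives $a(\epsilon)=(2\pi)^{-1/2}\zeta^{k+1}e^{-\zeta^2/2}\int_0^\infty e^Ndv$, where
$$N=k\log v-\zeta^2(v-1)-\mu r^2\zeta^2(v-1)^2+(k+1-\zeta^2)\log r+\nu q(\zeta(rv+\epsilon)).$$
For $j\le4$ we have $x^jq^{(j)}(x)=O_c(1)$ in the sector $|\arg x|\le\pi/4$. Also $q^{(j)}(x)=O_c(1+|x|^2)$ in this sector and the opposite one. The point $\zeta(rv+\epsilon)$ lies in the opposite sector only if $v<1/2$, and its modulus is then at most $b|\zeta|$. Since $\log v\le v-1$ and $b^3L$ is small,
$$|e^N|\lesssim_c v^{-3/4}e^{-(v-1)^2\operatorname{Re}\zeta^2/4}.$$
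Treating $v\ge1/2$ and $v<1/2$ separately, we also get $|\partial_\epsilon^jN|\lesssim_c(1+|\zeta|^2(v-1)^2)^3$ for $1\le j\le4$. As $|\zeta^ke^{-\zeta^2/2}|\asymp_c|M(k)|$, it follows that $|a^{(j)}(\epsilon)|\lesssim_cL^C|M(k)|$ for $j\le4$.

Apply Taylor's formula to the even function $a(\epsilon)+a(-\epsilon)$. Its coefficients are analytic in $k,z$, so we may compute them for real $z$ and large real $k$. The constant term is $M(k)$. Since $\partial_\epsilon\log f_\epsilon|_{\epsilon=0}=x\sqrt{x^2+c}$ and $(k-1)M(k-2)=M(k)$, the coefficient of $\epsilon^2$ is $M(k)(k\zeta^2/2-k\zeta T(k))$ plus a function of $k$ alone. Taking $z=w_*(k)$ bounds $R$. $\square$

Fix $C_0$ with $|w_*(k)-k|\le C_0-1$. Call an analytic function $w$ *admissible* if it is real on the real axis and
$$|w(k)-k|\le C_0,\qquad |w'-1|+|w''|\le c^{-1/2}.$$
In the next two lemmas $-3/4\le K\le-5/8$, $0<\delta\le1/100$, and $w$ is admissible near $\overline{S_K}$. All constants are uniform in these data. Let
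$$U=\{(k,z):\ k\in S_{K+\delta},\ |z-w(k)|<\delta/100\},$$
and let $\gamma(k)$ be the horizontal translate of $\gamma_K$ through $k-\delta$. For $(k,z)\in U$ write $t=\tau(z)$, $s=s(l)=\tau(w(l))$, $\Delta=k-l$, and
$$A=(t-s)^\Delta\,\frac{\Gamma(-\Delta)\Gamma(k+1)}{\Gamma(l+1)},\qquad B=\int_0^t(t-x)^k(x-s)^{-l-1}dx,$$
$$J=\frac{t^{k+1}(-s)^{-l-1}}{\Delta},\qquad \omega=1-\frac{s'(l)\Delta}{t-s}.$$
In $A$ we take $l\in\gamma(k)$. In $B$ and $J$ we take nonreal $l\in\gamma_K$. The path in $B$ avoids the slits $s-[0,\infty)$ and $t+(0,\infty)$.

**Lemma 3.** *Each of $|A|,|B|,|J|$ is*
$$\lesssim(\log c)\,b^\delta\,\frac{e^{-|y-y'|/40}}{|\Delta|(1+|\Delta|)}\,\frac{W(k)}{W(l)}.$$
*On both curves $|\omega|\lesssim1+|\Delta|$. If $z=w(k)$, then $|\omega|\lesssim c^{-1/2}|\Delta|(1+|\Delta|)$.*

**Proof.** On both curves $\operatorname{Re}\Delta\ge\delta-\beta|\operatorname{Im}\Delta|$. Hence $z-w(l)=(1+\epsilon)\Delta$ with $|\epsilon|\le1/50$ and $\epsilon\Delta=O(1)$. Putting $\Sigma=(t+s)/b$, we have
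$$t-s=\frac{b(z-w(l))}{\Sigma},\qquad|\arg(z-w(l))|\le\frac\pi2+\frac1{40},\qquad|\arg\Sigma|\le\frac\pi4.\tag{4}$$
Now
$$1-\omega=\frac{t+s}{2s}\cdot\frac{w'(l)\Delta}{z-w(l)}.$$
The first factor is $1+O(|\Delta|/c)$. The second is bounded, and it is $1+O(c^{-1/2}|\Delta|)$ if $z=w(k)$. This proves the assertions on $\omega$.

*The kernel $A$.* With $\Lambda(m)=|\Gamma(m+1)\Sigma^{-m}|/W(m)$, (4) gives
$$|A|\frac{W(l)}{W(k)}\lesssim b^{\operatorname{Re}\Delta}\,|\Delta^\Delta\Gamma(-\Delta)|\,\frac{\Lambda(k)}{\Lambda(l)}.$$
Here $|\operatorname{Re}\Delta-\delta|\le\beta|y-y'|$. So the first factor is at most $b^\delta e^{|y-y'|/20}$. By the reflection formula and Stirling's formula, the second is $\lesssim e^{-3|y-y'|}/|\Delta|$.

The function $\log\Lambda$ is the real part of a primitive of
$$\frac{\Gamma'}{\Gamma}(m+1)-\frac12\log(m+c)+\frac{c}{2(m+c)}-\log\Sigma .$$
For $\operatorname{Im}m\ge0$ the first term has imaginary part in $[0,\pi/2+|m+1|^{-1}]$, and the next two together have imaginary part in $[-\pi/2,0]$. Thus, for either sign of $\operatorname{Im}m$, the whole imaginary part is at most $3\pi/4+|m+1|^{-1}$ in modulus.

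Join $l$ to $k$ by a vertical and a horizontal segment, the latter through the endpoint farther from the real axis. On the horizontal segment $|\Sigma|^2\asymp|m+c|$, so the real part of the displayed expression lies between $-\log c-C$ and $C$. Consequently
$$\Lambda(k)/\Lambda(l)\lesssim(1+|y-y'|)^2e^{3\pi|y-y'|/4}(Cc)^{\beta|y-y'|}.$$
Altogether $|A|W(l)/W(k)\lesssim b^\delta e^{-|y-y'|/2}/|\Delta|$, which suffices.

*The kernels $B$ and $J$.* By symmetry let $y'>0$. Then $\operatorname{Im}w(l)\ge(1-c^{-1/2})y'$ and $0<\arg s<\pi/4$. If $\operatorname{Im}z\le\frac12\operatorname{Im}w(l)$, then $z-w(l)$ has imaginary part at most $-y'/3$ and real part at most $u+C$. In that case (4) gives
$$y'\arg(t-s)\le-\pi y'/4+C(u+1).\tag{5}$$
We integrate along $[0,x_1]$ and $[x_1,t]$, where
$$x_1=\frac t2\Big(1-\frac i{100}\Big)\ \text{ if }\operatorname{Im}t\le0,\qquad x_1=t+4|t|e^{-i\pi/8}\ \text{ if }\operatorname{Im}t>0 .$$
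We claim that $|t-x|\asymp|t|$ and $|x-s|\gtrsim|s|$ on the first segment, that $|x-s|\gtrsim|t-x|+|t-s|$ on the second, and that on both
$$-y\big(\arg(t-x)-\arg t\big)+y'\arg(x-s)\le\frac{|y|}{100}-\frac{y'}7+C(u+1).\tag{6}$$

Let $\operatorname{Im}t\le0$. The angle between $x_1$ and $s$ is at least $1/101$, and so is the angle between $x_1-t$ and $s-t$. This gives the distance estimates. On the path $0\le\arg(t-x)-\arg t\le1/100$. From $x-s=(t-s)+(x-t)$ we get $\arg(x-s)\le\max(\arg(t-s),\frac1{100}-\pi)$. So (6) follows from (5).

Let $\operatorname{Im}t>0$, so that $y\ge-C$. Then $-\pi/8\le\arg x_1\le-1/7$. On the first segment $\arg t\le\arg(t-x)\le7\pi/8$ and $\arg(x-s)\le-1/7$, which proves the claims there. On the second segment the angle between $t-s$ and $x-t$ is at most $5\pi/8+1/40$, by (4). This gives the distance estimate and
$$\arg(x-s)\le\max(\arg(t-s),-\pi/8).$$
The first term of (6) is now at most $-\frac{5\pi}8\operatorname{Im}z+C$. If $\operatorname{Im}z\ge\operatorname{Im}w(l)$, use $\arg(t-s)\le\pi/2+1/40$. If $\frac12\operatorname{Im}w(l)\le\operatorname{Im}z<\operatorname{Im}w(l)$, use $\arg(t-s)\le0$. Otherwise use (5). Each time (6) follows.

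By (6),
$$|B|\le|t^ks^{-l}|\,e^{|y|/100-y'/7+C(u+1)}\int\Big|\frac{t-x}t\Big|^u\,\Big|\frac{x-s}s\Big|^{-u'-1}\frac{|dx|}{|s|}.$$
The first segment contributes at most $C^{u+u'+2}|t/s|$ to the integral, and so does the second if $|s|\ge2|t|$. Otherwise $D=|t-s|/|t|$ satisfies $|\Delta|/|k+c|\lesssim D\le3$, and the second segment contributes at most $C^{u+u'+2}|t/s|$ times
$$\int_0^4v^u(v+D)^{-u'-1}dv\le C^{u+u'+2}(4/D)^{(u'-u)_+}\log(12/D).$$
Since $u'-u\le\beta|\Delta|$, we have $(4/D)^{(u'-u)_+}\le e^{C\beta|k+c|}$. Also $|t/s|\lesssim1+|k|$. Hence
$$|B|\lesssim(\log c)\,|t^ks^{-l}|\,e^{|y|/100-y'/7+C\beta|k|}\,C^{u+u'+2}(1+|k|)^2(1+|\Delta|^{-1}).$$
The same bound holds for $|J|=|t^ks^{-l}|\,|t/s|\,e^{-\pi y'}/|\Delta|$.

Finally write $u=K+d+\beta\langle y\rangle$, where $d>\delta$. Then $b^{u-u'}=b^de^{(\langle y'\rangle-\langle y\rangle)/20}$. By (2), the last bound is
$$\lesssim(\log c)(Cb)^de^{-(|y|+y')/30}(1+|\Delta|^{-1})\,W(k)/W(l).$$
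Since $|\Delta|\lesssim d+|y|+y'$, the lemma follows. $\square$

We can now make a prescribed change in the moments about a moving center, up to a smaller error.

**Lemma 4.** *Let $c$ be sufficiently large and $b$ sufficiently small in terms of $c$. Let $F$ be analytic near $\overline{S_K}$ and real on the real axis, with $|F|\le\eta W$. Then there is a real measurable function $g$ with $|g|\lesssim_c\eta\,\delta^{-9}b^{-1/2}f_b$ such that $\Phi_g$ extends analytically to $U$ and satisfies there*
$$|\Phi_g(k,w(k))-F(k)|\le\tfrac12b^\delta\eta W(k),\qquad|\Phi_g(k,z)-F(k)|\lesssim_c\delta^{-1}b^\delta\eta W(k).$$

**Proof.** For $\varphi\in L^2(\gamma_K)$ and $k\in S_K$ let
$$P\varphi(k)=\frac1{2\pi i}\int_{\gamma_K}\frac{\varphi(l)}{k-l}\,dl .$$
We use the standard $L^2$ theory of Cauchy integrals on graphs with small Lipschitz constant (Calderón, Proc. Nat. Acad. Sci. USA 74 (1977), 1324–1327). The $L^2$ norms of $P\varphi$ on the curves $\gamma_{K'}$, $K'>K$, are $\lesssim\|\varphi\|_2$. As $K'\downarrow K$, these restrictions converge in $L^2$ to $\varphi/2$ plus the principal value integral. We call this limit $P\varphi$ too.

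*An integral equation.* Let $\chi(l)=e^{\pm i\pi(l+1)}$ for $\pm y'>0$, so that $(-s)^{-l-1}=\chi s^{-l-1}$. Parametrize $\gamma_K$ by the imaginary part, and let $P_0,\chi_0$ be the corresponding objects for $\beta=0$. Then $P_0$ is an orthogonal projection, $|\chi_0|\le1$ and $\operatorname{Re}\chi_0\ge0$. So $I+P_0\chi_0P_0$ has an inverse of norm at most $1$, and
$$(I+\chi_0P_0)^{-1}=I-\chi_0(I+P_0\chi_0P_0)^{-1}P_0$$
has norm at most $2$.

The kernel of $P-P_0$ is $O(\beta/(1+|y-y'|))$, and $|\chi(k)|=e^{-\pi|y|}$. Thus $\chi(P-P_0)$ has Hilbert–Schmidt norm $O(\beta)$. Also $\chi-\chi_0=O(\beta)$. Hence $\|(I+\chi P)^{-1}\|\le3$.

Solve $\varphi+\chi P\varphi=\chi s^{-l-1}F$, and put $h(k)=F(k)-s(k)^{k+1}P\varphi(k)$. By uniqueness, $h$ is real on the real axis. On $\gamma_K$ we have $\varphi=(-s)^{-l-1}h$, so
$$F(k)=h(k)+\frac1{2\pi i}\int_{\gamma_K}h\,J|_{z=w(k)}\,dl.\tag{7}$$
By (2), $\|\varphi\|_2\lesssim\eta b^{-K-1}c^{-1/2}$, and $|s(k)^{k+1}|\lesssim b^{K+1}c^{1/2}W(k)$ on $S_K$. Therefore, on every $\gamma_{K'}$ with $K'\ge K$,
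$$|h|/W\le\eta+\text{a function of }L^2\text{ norm }O(\eta).\tag{8}$$
Moreover $|h|\lesssim\eta W$ on $S_{K+1}$, by the Cauchy–Schwarz inequality.

*The inversion formula.* Let $x_0=s(K+\beta)$. Put $G(x)=0$ for $x<0$. For $x\ge0$, $x\ne x_0$, put
$$G(x)=\frac1{2\pi i}\int_{\gamma_K}h(l)\,(x-s)^{-l-1}\Big(1+\frac{(l+1)s'(l)}{x-s}\Big)dl .$$
This function is real. (For linear $s$ and negative integers $l$, the kernel reduces to Abel's interpolation polynomials.) Since $|(l+1)s'|\lesssim|s|$ and $y'\arg(x-s)\le0$, the integrand is
$$\lesssim\frac{|h(l)|}{W(l)}\,\frac1{|x-s|}\Big(\frac{|s|}{b\sqrt e\,|x-s|}\Big)^{u'}\Big(1+\frac{|s|}{|x-s|}\Big)e^{-|y'\arg s|}.\tag{9}$$
For $|y'|\ge1$ on $\gamma_K$ we have $|x-s|\gtrsim_c|s|$ and $|y'\arg s|\ge\pi|y'|/5-C_c$. So there (9) is $\lesssim_c(|h|/W)\,b^{-K-1}e^{-|y'|/2}$. For $|y'|\le1$ we have $|x-s|\gtrsim_c|x-x_0|+b|y'|$ and $u'+2<7/5$. By (8) and the Cauchy–Schwarz inequality, the integral of the absolute value is
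$$\lesssim_c\eta\, b^{-K-1}\big(1+(|x-x_0|/b)^{-9/10}\big).\tag{10}$$
The exponential decay in (9) also lets us move the contour to the right, as long as $s<x$ at its real point.

*The tail of $G$.* Let $r=r(b)$, and suppose that $\lambda=x^2/(r+b)^2\ge c+2$. Move the contour to
$$l+c=\lambda\sigma,\qquad\sigma=1+iv+\beta|v|,\qquad v\in\mathbb R,$$
which lies in $S_{K+1}$. Let $V$ be a large absolute constant.

For $|v|\ge V$ we have $|\arg s|\ge\pi/5$, $|x-s|\ge\frac12\max(x,|s|)$ and $0\le u'\le\lambda(1+\beta|v|)$. Thus (9) is
$$\lesssim\frac\eta x\,(C\sqrt{|v|})^\lambda\,(C/b)^{\beta\lambda|v|}e^{-\pi\lambda|v|/5}\le\frac\eta x\,e^{-\lambda|v|/2}.$$
For $|v|\le V$, replacing $s$ by $\tau(l)$ changes $(x-s)^{-l}$ by a bounded factor. The integrand is therefore $\lesssim_c\eta x^{-1}e^{\lambda\operatorname{Re}\Psi_b(\sigma)}$, where
$$\Psi_b(\sigma)=\sigma\Big(\log\frac{\sqrt\sigma}{r+b-b\sqrt\sigma}-\frac12\Big).$$
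By (3) and the definition of $r$, we have $\lambda\Psi_b(1)=-\mu(b)x^2$ and $\Psi_b'(1)=0$. Also $\frac d{dv}\operatorname{Re}\Psi_0(1+iv)=-\frac12\arctan v$. By continuity of the second derivatives on each side of $v=0$, it follows that $\operatorname{Re}\Psi_b(\sigma)\le\Psi_b(1)-v^2/C$ for small $b$ and $|v|\le V$. Integrating, we obtain
$$|G(x)|\lesssim_c\eta\, e^{-\mu(b)x^2}\lesssim_c\eta f_b(x)\qquad(\lambda\ge c+2).\tag{11}$$

*The moments of $G$.* We claim that for real $(k,z)\in U$
$$\Phi_G(k,z)=h(k)+\frac1{2\pi i}\int_{\gamma(k)}h\,\omega A\,dl+\frac1{2\pi i}\int_{\gamma_K}h\,\big(\omega B+(1-\omega)J\big)dl.\tag{12}$$
Integrating the derivative of $(t-x)^{k+1}(x-s)^{-l-1}$ over $(0,t)$ gives
$$(l+1)(t-s)\int_0^t(t-x)^k(x-s)^{-l-2}dx=\Delta(J-B).$$
Since $t>x_0$, (10) and Fubini's theorem show that the last term of (12) is $\int_0^t(t-x)^kG\,dx$.

For $x\ge t$, move the contour defining $G$ to $\gamma(k)$. Keep this contour and $t$ fixed, and replace the exponent $k$ by $j\in(-1,k-\delta)$. Fubini's theorem and the beta integral show that $\int_t^\infty(x-t)^jG\,dx$ is the second term of (12), with $j$ in place of $k$ in $\omega A$. Now continue analytically to $j=k$. The left side is analytic by (11). The integrand on the right decays exponentially, locally uniformly in $j$. Only the pole $l=j$ of $\Gamma(l-j)$ crosses the contour, and it contributes $h(j)$. This proves (12).

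By Cauchy's theorem $\gamma(k)$ may be held fixed locally, so (12) extends $\Phi_G$ analytically to $U$. Subtract (7) from (12), and use (8) and Lemma 3. We get
$$|\Phi_G-F|\lesssim_c\delta^{-1}b^\delta\eta W\quad\text{on }U.$$
When $z=w(k)$, every remaining term contains $\omega$, so the difference is $\lesssim c^{-1/2}(\log c)\,b^\delta\eta W$. We take $c$ so large that this is at most $\frac14b^\delta\eta W$.

*Removing the singularity.* Let $g=0$ where $|x-x_0|<b(\theta\delta)^{10}$, and $g=G$ elsewhere, with $\theta$ small in terms of $c$. The bound on $g$ follows from (10) and (11). The part removed has $L^1$ norm $\lesssim_c\theta\delta\eta b^{-K}$.

For $x$ in the removed interval, (4) with $l=K+\beta$ gives $t-x\notin(-\infty,0]$ and $\delta|t|\lesssim_c|t-x|\lesssim|t|$. Since $x>0$, also $y(\arg(t-x)-\arg t)\ge-C$. Hence $|(t-x)^k|\lesssim_c\delta^{-1}(Cb)^uW(k)$. As $u>K+\delta$, the difference $\Phi_G-\Phi_g$ is analytic on $U$ and is $\lesssim_c\theta b^\delta\eta W$. For small $\theta$ it is at most $\frac14b^\delta\eta W$. $\square$

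**Proof of Theorem 2.** Fix a sufficiently large $c$. Put
$$\delta_n=\frac1{100(n+1)^2},\qquad K_0=-0.74,\qquad K_{n+1}=K_n+3\delta_n .$$
Then $K_n<-2/3$, and each $S_{K_n}$ contains the disc $|k|\le1/2$. Whenever $\Phi_f$ has been extended analytically, let
$$Q_f(k,z)=\frac{4(k+c)}{b^2kM(k)}\,\partial_z\Phi_f(k,z).$$
There is no pole at $k=0$, because $\Phi_f(0,z)=\int f$ does not depend on $z$. Estimates of $Q_f$ for $|k|<1/2$ therefore follow from those for $|k|=1/2$, by the maximum principle with $z-w(k)$ held fixed.

We construct functions $p_n$, admissible functions $w_n$ on $S_{K_n}$, and numbers $\varepsilon_n$ with the following properties. The function $\Phi_{p_n}$ is analytic for $k\in S_{K_n}$, $|z-w_n(k)|<\delta_n/400$, and there
$$Q_{p_n}(k,w_n(k))=0,\qquad|\partial_zQ_{p_n}-1|\le\tfrac12,\qquad|M(k)-\Phi_{p_n}(k,w_n(k))|\le b^2\varepsilon_nW(k).\tag{13}$$
The argument has three steps.

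*Step 1) The starting point.* Take $p_0=f_b$. By Lemma 2 and Cauchy's inequalities,
$$Q_{p_0}=2(k+c)\Big(1-\frac{T(k)}{\sqrt{z+c}}\Big)+O_c(b),\qquad\partial_zQ_{p_0}=1+O(1/c)+O_c(b)$$
for $k\in S_{-3/4}$ and $|z-w_*(k)|\le1/2$. Iterating the contraction $z\mapsto z-Q_{p_0}(k,z)$ gives an analytic zero $w_0=w_*+O_c(b)$, real on the real axis. By Lemma 1 it is admissible on $S_{K_0}$, and (13) holds with $\varepsilon_0=C_cL^C$. The admissibility bounds and the bound on $\partial_zQ_{p_0}$ hold with margins independent of $b$.

*Step 2) The iteration.* Apply Lemma 4 with
$$K=K_n+\delta_n,\quad\delta=\delta_n,\quad w=w_n,\quad F=M-\Phi_{p_n}(\cdot,w_n),\quad\eta=b^2\varepsilon_n .$$
Call the resulting function $g_n$, and put $p_{n+1}=p_n+g_n$. For $k\in S_{K_n+2\delta_n}$ and $|z-w_n(k)|<\delta_n/400$, Cauchy's inequalities give
$$|Q_{g_n}|+|\partial_zQ_{g_n}|\le\alpha_n:=C_c\,\delta_n^{-3}b^{\delta_n}\varepsilon_n .$$
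Suppose that $\sum_{j\le n}\alpha_j\delta_j^{-2}$ is below a suitably small constant depending on $c$. Then $|\partial_zQ_{p_{n+1}}-1|\le1/2$, and the same contraction argument gives a zero $w_{n+1}$ with $|w_{n+1}-w_n|\le2\alpha_n$.

The first two derivatives of $w_{n+1}-w_n$ are $O(\alpha_n\delta_n^{-2})$ on $S_{K_{n+1}}$, so $w_{n+1}$ is admissible there. Also $2\alpha_n\le(\delta_n-\delta_{n+1})/400$, so the new domain lies in the old one. Between $w_n$ and $w_{n+1}$ we have $|Q_{p_{n+1}}|\le3\alpha_n$. Moving the center thus changes $\Phi_{p_{n+1}}$ by $O_c(b^2\alpha_n^2W)$. Hence (13) holds for $n+1$ with
$$\varepsilon_{n+1}=\tfrac12b^{\delta_n}\varepsilon_n+C_c\,\delta_n^{-6}(b^{\delta_n}\varepsilon_n)^2 .$$

For small $b$ we have $b^{\delta_0}\varepsilon_0\le b^{1/200}$. Since $\delta_n^{-1}$ grows only polynomially, the recursion gives
$$\varepsilon_n\le b^{1/200}(3/4)^n\qquad(n\ge1).$$
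So $\sum\alpha_n\delta_n^{-2}=O_c(b^{1/200})$, and the supposition holds at every stage.

*Step 3) The limit.* By Lemma 4, for small $b$,
$$\sum_n|g_n|\le C_c\,b^{3/2}\Big(\sum_n\varepsilon_n\delta_n^{-9}\Big)f_b\le bf_b .$$
Therefore $p_n$ converges to a function $p$ with $(1-b)f_b\le p\le(1+b)f_b$. The $w_n$ converge uniformly on $[0,\infty)$ to a strictly increasing function $w$ with $|w(k)-k|\le C_0$. Put $t_k=b\sqrt{w(k)+c}$. By dominated convergence, (13) gives
$$\int|x-t_k|^kp(x)\,dx=M(k)\qquad(k\ge0),$$
$$\int\operatorname{sgn}(x-t_k)\,|x-t_k|^{k-1}p(x)\,dx=0\qquad(k\ge1).$$

The case $k=0$ shows that $p$ is a probability density. Let $Y_b$ have this density. For $k\ge1$ the function $E|Y_b-t|^k$ is strictly convex in $t$ and has a critical point at $t_k$. Hence $\xi_k(Y_b)=t_k$ and $m_k(Y_b)=M(k)$.

A symmetric law with a positive density has constant $\xi_k$, so $Y_b$ is asymmetric. The limit of $|\xi_k|/\sqrt k$ is invariant under congruence, so different values of $b$ give noncongruent laws. Finally $f_b\to f_0$ in $L^1$ as $b\to0$, which gives the convergence in total variation. $\square$
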